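\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{cite}

\newtheorem{problem}{Problem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thrm}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bpsi}{\boldsymbol{\psi}}

\begin{document}

\title{Optimal Spectrum Auction Design without the Envelope Theorem under Uncertain Availability and Independent Regular Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Nadendla, Brahma and Varshney, which identifies the optimal auction for a channel that may turn out to be occupied. As in their theorem, the bidders are risk-neutral, and their valuations are independent and bounded, with positive densities and strictly increasing virtual valuations. The usual proof, due to Myerson, first derives an envelope formula for every truthful mechanism. We replace this step by a single misreport, in which the top $\lambda$ fraction of a bidder's types imitates the whole distribution. The condition that this misreport is unprofitable can be solved for the expected payment, and the required bound follows as $\lambda \to 1$. No monotonicity, convexity or differentiability of a competing mechanism is used, and no limit is taken under an integral sign. The proof allows arbitrary tie-breaking, and shows that the optimal allocation is almost surely unique.
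\end{abstract}

\section{Introduction}

A cognitive radio (CR) may use a licensed channel only while the primary user (PU) leaves it idle. A moderator that sells access to such a channel has to rely on imperfect sensing. It pays a penalty when its customer collides with the PU, and it must cover the CRs' sensing costs if they are to take part. Which truthful auction serves this moderator best?

Nadendla, Brahma and Varshney answered this question in \cite[Theorem 1]{NBV}, for independent valuations that satisfy a regularity condition. The channel should go to a CR with the largest virtual valuation, provided that this value covers a reserve set by the risk of collision. Their theorem contains the regular case of Myerson's optimal auction theorem \cite{Myerson}, and follows from it after an affine change of the payments. Quoting Myerson would therefore only move the difficulty, which is to bound the revenue of \emph{every} competing mechanism. We prove this bound directly from the definitions.

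\subsection{Recent Work}

The proof in \cite{NBV} follows Myerson \cite{Myerson}. Incentive compatibility is first shown to make a bidder's utility an integral of its allocation. This \emph{envelope formula} is substituted into the revenue, and the order of integration is exchanged. Shorter accounts obtain the formula from the calculus of convex functions \cite{Krishna}, or from a general envelope theorem \cite{MilgromSegal}. In 1989, Bulow and Roberts \cite{BulowRoberts} interpreted virtual valuations as the marginal revenues of posted prices, a view developed in quantile space in \cite{Alaei}. We use their observation as our Lemma \ref{lem:price}.

A second approach bounds the revenue by a weighted sum of the constraints. For finitely many types, this gives the linear programming proofs in \cite{Vohra, CDW, GH}. Cai \emph{et al.} \cite{CDW} reach continuous distributions through a separate approximation theorem, and describe their proof as comparable in simplicity to Myerson's. In 2026, Jiang \emph{et al.} \cite{JPW} gave a form of this weak duality for continuous types and dominant strategies. Our key inequality is also a weighted sum of constraints, and this line of work is the closest to ours.

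Three further ideas have precedents. The sufficiency of the constraints against underbidding goes back to Moore \cite{Moore}. Berzack \emph{et al.} \cite{BOT} establish it in great generality, using a one-sided envelope theorem. Bergemann \emph{et al.} \cite{BBM} bound the revenue of first-price auctions by testing one family of deviations. Finally, Armstrong \cite{Armstrong} rescales types inside the expected utility, in combination with the envelope theorem.

\subsection{Contributions}

The theorem itself belongs to \cite{NBV} and \cite{Myerson}. Under its hypotheses, which are stated in Section \ref{sec:model}, we contribute the following.
\begin{itemize}
\item We bound a CR's expected payment by letting quantile $\lambda s$ report as quantile $s$. This replaces the envelope formula and the ensuing exchange of integrals \cite[Lemmas 2 and 3]{NBV} by a linear substitution. We have not found this argument in the literature.
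\item We combine the bound with the standard analysis of a posted price to obtain a complete proof of the theorem. This includes the truthfulness of the optimal auction under every tie-breaking rule, and the almost sure uniqueness of its allocation.
\end{itemize}

\section{System Model}\label{sec:model}

We work in the model of \cite{NBV}, with one channel, one moderator and a set $\mathbb{N} = \{1, \dots, N\}$ of risk-neutral CRs.

\subsection{Sensing Model}

Sensing enters the theorem through four constants. With probability $q_0 > 0$, the channel is idle and is declared idle. With probability $q_1$, it is busy but is declared idle. Allocating a busy channel costs the moderator $c_{coll}$, and participation costs each CR $c_p$. We define the \emph{reserve} as
\[
r = \frac{q_1}{q_0}\, c_{coll}.
\]

\subsection{Auction Model}

The valuation $t_i$ of the $i^{th}$ CR has distribution function $F_i$ and a positive density $p_i$ on a bounded interval $[a_i, z_i]$. The density need not be continuous. The valuations are independent, as is implicit in the expectations taken in \cite{NBV}. The \emph{virtual valuation} is\footnote{The density may also vanish at an endpoint. The proofs are unchanged if we then set $w_i(a_i) = -\infty$ or $w_i(z_i) = z_i$, respectively.}
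\[
w_i(t_i) = t_i - \frac{1 - F_i(t_i)}{p_i(t_i)}.
\]
It has a finite expectation because $w_i p_i$ is bounded. The \emph{regularity} condition requires each $w_i$ to be strictly increasing.

A mechanism $(\bpsi, \bb)$ maps the reported valuations to allocations $\psi_i \geq 0$ with $\sum_i \psi_i \leq 1$, and to payments $b_i \in \mathbb{R}$. An allocation may be read as a probability or as a share of the band. All rules are measurable, and payments are integrable, so that the expectations below exist.

\subsection{Some Definitions: Utilities and Constraints}

When the $i^{th}$ CR reports $v$ and the others report truthfully, its expected usable allocation and its expected outlay are
\begin{align*}
\Psi_i(v) &= q_0\, \E_{\bt_{-i}}[\psi_i(v, \bt_{-i})] \in [0,1], \\
B_i(v) &= \E_{\bt_{-i}}[b_i(v, \bt_{-i})] + c_p.
\end{align*}

\begin{defn}[Utilities]
The expected utilities of the $i^{th}$ CR and of the moderator are
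\begin{align*}
U_i(t_i) &= t_i \Psi_i(t_i) - B_i(t_i), \\
U_0(\bpsi, \bb) &= \E\Big[ \sum_{i=1}^N b_i - q_1 c_{coll} \sum_{i=1}^N \psi_i \Big].
\end{align*}
\end{defn}

\begin{defn}[Rationality and Truthfulness]
A mechanism is \emph{individually rational} (IR) if $U_i(t_i) \geq 0$, and \emph{incentive compatible} (IC) if
\[
U_i(t_i) \geq t_i \Psi_i(v) - B_i(v),
\]
in each case for all $i \in \mathbb{N}$ and all $t_i, v \in [a_i, z_i]$.
\end{defn}

\section{Optimality of the Auction Under Uncertain Availability}\label{sec:proof}

The design problem of \cite{NBV} is the following.

\begin{problem}\label{prob:main}
Maximize $U_0(\bpsi, \bb)$ over all mechanisms that are IR and IC.
\end{problem}

We index valuations by their \emph{quantile} $s \in [0,1]$, counted from the top, and write $\tau_i(s) = F_i^{-1}(1-s)$. The function $\tau_i$ is continuous and decreasing. If $s$ is uniform on $[0,1]$, then $\tau_i(s)$ has the distribution of $t_i$.

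We begin with the revenue of a posted price \cite{BulowRoberts}. This identity involves no mechanism.

\begin{lemma}\label{lem:price}
For $s \in [0,1]$ and $\theta = \tau_i(s)$,
\begin{equation}\label{eq:price}
\begin{split}
\int_0^s w_i(\tau_i(y))\, dy &= \int_\theta^{z_i} w_i(t) p_i(t)\, dt \\
&= \theta\, (1 - F_i(\theta)) = s\, \tau_i(s).
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Both integrals equal $\E[w_i(t_i) \mathbf{1}\{t_i > \theta\}]$. The absolutely continuous function $t(1 - F_i(t))$ vanishes at $z_i$, and has derivative $-w_i(t) p_i(t)$ almost everywhere.
\end{proof}

Next, we bound the payments in an arbitrary mechanism. By IR, all the types of a CR together earn at least as much as the top $\lambda$ fraction of them. By IC, this fraction earns at least what it would get by imitating the whole distribution. The imitation leaves the distribution of the report unchanged. Hence the \emph{same} expected payment appears on both sides, with weights $1$ and $\lambda$, and we can solve for it.

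\begin{lemma}\label{lem:bound}
If $w_i$ is nondecreasing, then every IR and IC mechanism satisfies
\begin{equation}\label{eq:bound}
\E[b_i] + c_p \leq q_0\, \E[w_i(t_i)\, \psi_i].
\end{equation}
\end{lemma}

\begin{proof}
Write $\tau = \tau_i$, and let $u(s)$, $x(s)$, $m(s)$ and $\omega(s)$ be the values of $U_i$, $\Psi_i$, $B_i$ and $w_i$ at $\tau(s)$. The claim is that $\int_0^1 m \leq \int_0^1 \omega x$.

Fix $\lambda \in (0,1)$. Applying IR, and then IC for the type $\tau(\lambda s)$ and the report $\tau(s)$, we have
\begin{equation}\label{eq:key}
\begin{split}
\int_0^1 (\tau x - m) &= \int_0^1 u \ \geq \int_0^\lambda u \ = \lambda \int_0^1 u(\lambda s)\, ds \\
&\geq \lambda \int_0^1 \big[ \tau(\lambda s)\, x(s) - m(s) \big]\, ds.
\end{split}
\end{equation}
Solving for the payment gives
\begin{equation}\label{eq:solved}
\int_0^1 m \leq \int_0^1 \frac{\tau(s) - \lambda \tau(\lambda s)}{1 - \lambda}\, x(s)\, ds.
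\end{equation}
By Equation \eqref{eq:price}, the fraction is the average of $\omega$ over $[\lambda s, s]$. Since $\omega$ is nonincreasing, this average is at most $\omega(\lambda s)$, and $\omega(\lambda s) \geq \omega(s)$. Using $0 \leq x \leq 1$, and then Equation \eqref{eq:price} once more, we obtain
\[
\int_0^1 (m - \omega x) \leq \int_0^1 \big[ \omega(\lambda s) - \omega(s) \big]\, ds = \tau(\lambda) - \tau(1).
\]
The right side tends to $0$ as $\lambda \to 1$.
\end{proof}

We can now prove \cite[Theorem 1]{NBV}. Write $y^+ = \max\{y, 0\}$, $w_{max} = \max_j w_j(t_j)$ and
\[
\mathbb{M}(\bt) = \{ i \in \mathbb{N} : w_i(t_i) = w_{max} \geq r \}.
\]

\begin{thrm}\label{thm:main}
In the model of Section \ref{sec:model}, suppose that every $w_i$ is strictly increasing. Let $\Delta_i(\bt) \geq 0$ be any measurable weights that sum to $1$ over $\mathbb{M}(\bt)$ whenever this set is nonempty. Then Problem \ref{prob:main} is solved by
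\begin{align}
\psi_i^*(\bt) &=
\begin{cases}
\Delta_i(\bt) & \text{if } i \in \mathbb{M}(\bt), \\
0 & \text{otherwise},
\end{cases} \label{eq:alloc} \\
b_i^*(\bt) &= q_0 \psi_i^*(\bt)\, t_i - c_p - q_0 \int_{a_i}^{t_i} \psi_i^*(y, \bt_{-i})\, dy. \label{eq:pay}
\end{align}
The optimal utility is $q_0 \E[(w_{max} - r)^+] - N c_p$, and every optimal mechanism has $\bpsi = \bpsi^*$ almost surely.
\end{thrm}

\begin{proof}
Summing Equation \eqref{eq:bound} over $i$, we find that every IR and IC mechanism satisfies
\begin{equation}\label{eq:upper}
\begin{split}
U_0(\bpsi, \bb) + N c_p &\leq q_0\, \E\Big[ \sum_{i=1}^N (w_i(t_i) - r)\, \psi_i \Big] \\
&\leq q_0\, \E[(w_{max} - r)^+].
\end{split}
\end{equation}
The second inequality holds pointwise, since $\psi_i \geq 0$ and $\sum_i \psi_i \leq 1$, and $\bpsi^*$ makes it an equality. We must show that $(\bpsi^*, \bb^*)$ is IR and IC, and attains Equation \eqref{eq:bound}.

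Fix $i$ and $\bt_{-i}$. Let $\theta_i$ be the infimum of the reports $v$ for which $i \in \mathbb{M}(v, \bt_{-i})$, with $\theta_i = z_i$ if there are none. Since $w_i$ is strictly increasing, $\psi_i^*(v, \bt_{-i})$ equals $0$ for $v < \theta_i$ and $1$ for $v > \theta_i$. At the report $v$, the integral in Equation \eqref{eq:pay} is therefore $(v - \theta_i)^+ = (v - \theta_i)\, \psi_i^*(v, \bt_{-i})$, and so
\begin{equation}\label{eq:posted}
b_i^*(v, \bt_{-i}) + c_p = q_0\, \theta_i\, \psi_i^*(v, \bt_{-i}).
\end{equation}
In other words, the CR faces the posted price $\theta_i$. Its payoff from reporting $v$ is
\[
q_0 (t_i - \theta_i)\, \psi_i^*(v, \bt_{-i}) \leq q_0 (t_i - \theta_i)^+,
\]
with equality at $v = t_i$. Moreover, by Lemma \ref{lem:price},
\[
\E_{t_i}[b_i^*] + c_p = q_0\, \theta_i (1 - F_i(\theta_i)) = q_0\, \E_{t_i}[w_i(t_i)\, \psi_i^*].
\]
Averaging these two relations over $\bt_{-i}$ gives IC, IR and equality in Equation \eqref{eq:bound}. Hence $(\bpsi^*, \bb^*)$ is optimal, with the stated utility.

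Finally, by Equation \eqref{eq:upper}, any optimal mechanism maximizes $\sum_i (w_i(t_i) - r)\psi_i$ at almost every $\bt$. The $w_i(t_i)$ are independent and have no atoms, so they almost surely differ from each other and from $r$. The maximizer is then unique, and equals $\bpsi^*(\bt)$.
\end{proof}

\section{Feasibility and Comparison of Proofs}

\subsection{Feasibility and Payments}

An IR and IC mechanism is called \emph{feasible} in \cite{NBV} if it also has $U_0 \geq 0$. Under the hypotheses of Theorem \ref{thm:main}, such a mechanism exists exactly when
\[
q_0\, \E[(w_{max} - r)^+] \geq N c_p.
\]
The corresponding condition in \cite[Theorem 2]{NBV} has no positive part. The two agree when $w_{max} \geq r$ almost surely.

The reserve also enters the price in Equation \eqref{eq:posted}, although it is absent from the case-by-case payments listed after Theorem 1 in \cite{NBV}. For example, take two CRs with uniform valuations on $[0,1]$, $r = 0$ and $\bt = (0.8, 0.2)$. Equation \eqref{eq:pay} gives the price $\theta_1 = 0.5$, whereas the second valuation is $0.2$. Neither point affects the statement of \cite[Theorem 1]{NBV}.

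\subsection{Comparison with Existing Proofs}

The pointwise maximization and the check of truthfulness are classical. The simplification lies in Lemma \ref{lem:bound}.

The shortest earlier derivation of this bound that we know has three steps. One shows that $U_i$ is convex and Lipschitz, with subgradient $\Psi_i$. One then invokes the differentiation theory of such functions, or a limit of Riemann sums, to obtain
\begin{equation}\label{eq:envelope}
U_i(t_i) = U_i(a_i) + \int_{a_i}^{t_i} \Psi_i(v)\, dv.
\end{equation}
Lastly, one transforms $\E[U_i(t_i)]$ by parts or by an exchange of integrals. None of these steps occurs in Lemma \ref{lem:bound}. The constraints IR and IC are each applied once, in Equation \eqref{eq:key}, and the only later fact used about the mechanism is $0 \leq x \leq 1$. The only function differentiated in the whole proof is $t(1 - F_i(t))$, and the only limit is $\tau(\lambda) \to \tau(1)$.

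In the language of duality \cite{CDW, JPW}, Equation \eqref{eq:solved} puts the weight $\lambda/(1-\lambda)$ on the constraint that quantile $\lambda s$ does not imitate quantile $s$. It puts the weight $1/(1-\lambda)$ on IR for the quantiles in $[\lambda, 1]$. These weights are constant and apply directly to the continuous problem. There is thus no linear program to set up, no flow equation to solve, and no passage from discrete to continuous valuations.

The classical route does yield more than Theorem \ref{thm:main} asserts. Equation \eqref{eq:envelope} gives revenue equivalence for all IC mechanisms, and Myerson's ironing handles irregular distributions. We neither use nor reprove these results.

\section{Conclusion and Future Directions}

We have proved the optimality of the auction of \cite{NBV} for independent regular valuations by testing each competing mechanism against one family of misreports. With $q_0 = 1$ and $c_p = 0$, the same argument proves the regular private-values case of Myerson's theorem for a seller whose own value is $r$. Equation \eqref{eq:solved} holds without regularity. It would be interesting to know whether similar imitation arguments give equally short treatments of ironing, or useful bounds when several channels are sold together.

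\end{document}
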